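# BOUNDEDNESS OF OPTIMAL CONTROLS IN PROBLEMS WITH INTEGRAL EQUATIONS AND AN AUTONOMOUS COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a time-independent integrand, locally bounded, convex and superlinear in the control, over a control-affine Volterra system whose control matrix has full row rank on the diagonal. We prove that optimal controls are essentially bounded if the kernel is twice continuously differentiable, or is a Lipschitz convolution kernel whose derivative has bounded variation. Arbitrary endpoint constraints and time-independent state constraints are allowed. For a scalar Lipschitz convolution kernel $K$ with $K(0)=1$, in dimension at least two and on short time intervals, the condition is exact: boundedness holds for all such integrands if and only if $K'$ has bounded variation near zero. In dimension three, we construct a matrix convolution kernel, of class $C^{1,\alpha}$ for every $\alpha<1$, for which a smooth autonomous integrand, uniformly convex in the control, has a Lavrentiev gap.

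*2020 Mathematics Subject Classification.* Primary: 49N60; Secondary: 49K21, 45D05.

*Key words and phrases.* Volterra-type equation, bounded optimal control, energy evolution law, change of time variable, bounded variation, Lavrentiev phenomenon.

## 1. Introduction.

Existence theorems in optimal control produce integrable controls, whereas necessary conditions are usually proved for bounded ones. The difference is essential: a minimizer of a smooth problem may have an unbounded derivative and violate the Euler equation [3]. In autonomous problems of the calculus of variations with superlinear growth, conservation of energy excludes this. That is the theorem of Clarke and Vinter [7].

For Volterra equations $x(t)=x(t_0)+\int_{t_0}^t f(t,s,x(s),u(s))\,ds$, Dmitruk and Osmolovskii [9] found the substitute for conservation of energy. In the absence of state and mixed constraints it reads
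$$\dot H=H_s-\dot\psi R,\qquad R(t)=\int_{t_0}^t f_t(t,s,x(s),u(s))\,ds, \tag{1}$$
where $H$ is their modified Pontryagin function and $\psi$ is the costate. They assume that the control is bounded and, for simplicity, that $f\in C^2$. The term $\dot\psi R$ has no counterpart for ordinary differential equations (ODEs), and it is present even when the system is invariant under shifts of time. This raises a question. Can the memory of an autonomous system make an optimal control unbounded, and if so, for which kernels?

For ODEs the subject is well developed. The theorem of [7] was extended to discontinuous integrands by Ambrosio, Ascenzi and Buttazzo [2], and to nonconvex ones by Dal Maso and Frankowska [8]. Alberti and Serra Cassano [1] proved the absence of a Lavrentiev gap for autonomous functionals. Control systems were treated by Sarychev and Torres [13] under growth conditions on the derivatives of the data, and by Cannarsa, Frankowska and Marchini [6] under conditions on the Hamiltonian. Closest to our first theorem are the results of Mariconda [11] and of Bettiol and Mariconda [4] for $\dot x=b(x)u$. They admit nonconvex integrands of slow growth, which we do not, but their systems have neither drift nor memory. Sarychev [12] found an autonomous gap in a second order problem, where the control does not act on all state variables. For integral equations, Bonnans and de la Vega [5] studied the regularity of controls that are assumed to be bounded.

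We show that, for control-affine systems of full rank, the smoothness assumed in [9] makes the boundedness assumption superfluous (Theorem 3.1). For scalar Lipschitz convolution kernels, in dimension at least two and on short intervals, we find the exact condition (Theorem 3.2). Just below this threshold, even a smooth problem can have a Lavrentiev gap (Theorem 3.3). We know of no earlier results of this kind for such kernels.

Sections 2 and 3 contain the statements. Theorem 3.1 is proved in Section 4, Theorem 3.2 in Sections 5–7, and Theorem 3.3 in Section 8.

## 2. Optimal control problem with integrable controls (Problem A).

On a possibly variable interval $[t_0,t_1]$, consider the system
$$x(t)=x(t_0)+\int_{t_0}^t\big(A(t,s,x(s))+B(t,s,x(s))\,u(s)\big)\,ds. \tag{2}$$
A *process* is a solution of (2) with continuous $x(t)\in\mathbb R^n$ and integrable $u(t)\in\mathbb R^r$. *Problem A* is to minimize
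$$J=\varphi(t_0,x(t_0),t_1,x(t_1))+\int_{t_0}^{t_1}L(x,u)\,dt$$
subject to $(t_0,x(t_0),t_1,x(t_1))\in\mathcal E$ and $x(t)\in\mathcal Q$ for all $t$. The real function $\varphi$ and the sets $\mathcal E,\mathcal Q$ are arbitrary. A process is *admissible* if it satisfies the constraints and has finite cost.

**Assumption L (on the integrand).** The function $L\ge0$ is Borel, bounded on bounded sets and convex in $u$. Moreover, $L(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly in $x$.

**Assumption K (on the kernel).** The matrix $M=(A,B)$ is Borel. For $s\le t$ in the time interval considered and $x$ in any bounded set:

(i) $M$ is bounded, and Lipschitz in $(t,s)$ uniformly in $x$;

(ii) $B(t,t,x)$ has a bounded Borel right inverse;

(iii) $M(t,s,x)=M(s,s,x)+\int_s^tM_t(\tau,s,x)\,d\tau$, where $M_t$ is bounded and Borel, and
$$|M_t(t',s',x)-M_t(t,s,x)|\le C\big(|t'-t|+|s'-s|\big)+|V(t'-s')-V(t-s)|$$
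for some constant $C$ and some bounded nondecreasing $V:\mathbb R\to\mathbb R$.

This holds with $V=0$ if $A,B\in C^2$ and $B(t,t,x)$ has rank $n$. It also holds for $A=0$, $B=K(t-s)$, if $K$ is Lipschitz, $K(0)$ has rank $n$, and $K'$ has bounded variation. Conditions on $K'$ are always understood up to a null set.

**Definition 2.1.** An admissible process $(x,u)$ provides a *strong minimum* if, for some $\varepsilon>0$, no admissible process $(\tilde x,\tilde u)$ on the same interval with $\max|\tilde x-x|<\varepsilon$ has a smaller cost.

*Problem B* is the autonomous special case with $r=n$ and fixed $t_0,t_1,x_0,x_1$:
$$\int_{t_0}^{t_1}L(x,u)\,dt\to\min,\qquad x(t)=x_0+\int_{t_0}^tK(t-s)u(s)\,ds,\qquad x(t_1)=x_1 .$$
For $K\equiv1$ it is the basic problem of the calculus of variations.

## 3. Main results.

**Theorem 3.1.** *Under Assumptions L and K, the control of any process providing a strong minimum in Problem A is essentially bounded.*

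In particular, suppose that the data also satisfy the hypotheses of [9, Theorem 3.1], with the integral cost written as an additional state. Then the necessary conditions of that theorem hold for every solution of Problem A in the class of integrable controls.

**Theorem 3.2.** *Let $n\ge2$, and let $K:[0,\infty)\to\mathbb R$ be locally Lipschitz with $K(0)=1$.*

*(a) If $K'$ has bounded variation on $[0,t_1-t_0]$, then all optimal controls in Problem B are essentially bounded, for every $L$ satisfying Assumption L.*

*(b) Suppose that $K'$ has bounded variation on no interval $[0,\delta]$, $\delta>0$. Then, for every sufficiently short $[t_0,t_1]$, there exist $x_0,x_1$ and a locally Lipschitz $L$ satisfying Assumption L such that Problem B has a unique solution, and its control is not essentially bounded.*

Thus, if also $K\in C^2(0,\infty)$, boundedness holds for all such integrands on all intervals exactly when $K''$ is integrable near zero. The integrands in (b) belong to the class considered in [7].

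**Theorem 3.3.** *For $n=3$ there is a Problem B with a matrix kernel such that:*

*(a) $K(0)=I$, $K\in C^\infty(0,\infty)$, and $K\in C^{1,\alpha}[0,\infty)$ for every $\alpha<1$;*

*(b) $L\in C^\infty(\mathbb R^3\times\mathbb R^3)$, $L\ge|u|^2$ and $L_{uu}\ge2I$;*

*(c) the minimum is attained and is at most $4$, while admissible processes with bounded control exist and all have cost greater than $5$.*

Below, $p_\pm=\max(\pm p,0)$, and $\mathbf 1_E$ is the characteristic function of $E$.

## 4. Change of time variable and proof of Theorem 3.1.

We slow the motion down where the control is large. This is the classical reparametrization argument used in [2, 8]. As in [9, Section 7], the change of time enters both time arguments of the kernel. It therefore disturbs the memory, and an additional control is needed to keep the state on its original curve.

Let $(x,u)$ be a process on $[0,T]$. Constants $C$ depend only on the data and on this process. Let $m$ be the convolution of the measure $dV$ with $(1+|u|)\mathbf 1_{[0,T]}$. It is integrable on $\mathbb R$. Hence the functions
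$$w_\varepsilon(\tau)=1+|u(\tau)|+\frac1\varepsilon\int_{\tau-\varepsilon}^{\tau+\varepsilon}m(s)\,ds,\qquad 0<\varepsilon\le1,$$
are uniformly integrable on $[0,T]$. Also, $\varepsilon w_\varepsilon\to0$ uniformly on any set where $u$ is bounded.

**Lemma 4.1.** *Let $\theta\ge-1/2$, $\int_0^T\theta=0$ and $\int_0^T|\theta|\le\varepsilon\le1$. Put $\rho(\tau)=\tau+\int_0^\tau\theta$. There is a function $\zeta$ with*
$$|\zeta|\le C(|\theta|+\varepsilon w_\varepsilon) \tag{3}$$
*such that the formulas*
$$\tilde x(\rho(\tau))=x(\tau),\qquad \tilde u(\rho(\tau))=\frac{u(\tau)+\zeta(\tau)}{1+\theta(\tau)}$$
*define a process on $[0,T]$.*

**Proof.** Write $M(\tau,\sigma)$ for $M(\tau,\sigma,x(\sigma))$ and $M^\rho(\tau,\sigma)$ for $M(\rho(\tau),\rho(\sigma),x(\sigma))$, and likewise for $M_t,A,B$. Put $\hat u=(1,u)$ and $\omega=(\theta,\zeta)$. After the change of time, equation (2) for the new pair is
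$$x(\tau)=x(0)+\int_0^\tau M^\rho(\tau,\sigma)(\hat u+\omega)(\sigma)\,d\sigma .$$
By (iii) and Fubini's theorem, both sides are absolutely continuous. Differentiating, we obtain the equivalent equation
$$B^\rho(\tau,\tau)\zeta(\tau)+(1+\theta(\tau))\int_0^\tau B^\rho_t\,\zeta\,d\sigma=F(\tau), \tag{4}$$
where
$$\begin{aligned}F={}&(M-M^\rho)(\tau,\tau)\,\hat u-A^\rho(\tau,\tau)\,\theta+\int_0^\tau(M_t-M_t^\rho)\,\hat u\,d\sigma\\&-\theta\int_0^\tau M_t^\rho\,\hat u\,d\sigma-(1+\theta)\int_0^\tau A^\rho_t\,\theta\,d\sigma .\end{aligned}$$
We have $|\rho(\tau)-\tau|\le\varepsilon$ and $|\rho(\tau)-\rho(\sigma)-(\tau-\sigma)|\le\varepsilon$. By (iii), the first integral in $F$ is bounded by
$$C\varepsilon+\int_0^T\big(V(\tau-\sigma+\varepsilon)-V(\tau-\sigma-\varepsilon)\big)(1+|u(\sigma)|)\,d\sigma=C\varepsilon+\int_{\tau-\varepsilon}^{\tau+\varepsilon}m .$$
Estimating the other terms directly gives $|F|\le C(|\theta|+\varepsilon w_\varepsilon)$.

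Let $B^+$ be the right inverse of $B^\rho(\tau,\tau)$. The Volterra equation
$$\zeta=B^+\Big(F-(1+\theta)\int_0^\tau B_t^\rho\,\zeta\,d\sigma\Big)$$
is solvable by successive approximations, and its solution satisfies (4). Since $\int(1+\theta)=T$, Gronwall's inequality gives $\int|\zeta|\le C\int|F|\le C\varepsilon$. Substituting this into the equation yields (3). ∎

**Proof of Theorem 3.1.** Suppose that $(x,u)$ provides a strong minimum and $u$ is not essentially bounded. Put $E_N=\{|u|>N\}$. Fix $N_0\ge1$ such that $E=E_{N_0}$ has measure at most $T/2$ and $\int_Ew_\varepsilon\le1/4$ for all $\varepsilon$.

For $N>N_0$ take $\varepsilon=4\int_{E_N}|u|$. This number is positive and tends to zero as $N\to\infty$. On $E$ set
$$\theta=|u|\mathbf 1_{E_N}+\varepsilon w_\varepsilon .$$
Outside $E$, let $\theta$ be the constant for which $\int_0^T\theta=0$. Since $\int_E\theta\le\varepsilon/2$, this constant lies in $[-\varepsilon/T,0]$, and Lemma 4.1 applies for large $N$. The new trajectory has the same endpoints and the same range as $x$, and it tends to $x$ uniformly. Its integral cost is $\int\tilde L\,d\tau$, where $\tilde L=(1+\theta)L\big(x,\frac{u+\zeta}{1+\theta}\big)$.

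On $E$ we have $|\zeta|\le C\theta$ by (3). Thus on $E\setminus E_N$ convexity gives
$$\tilde L\le L(x,u)+\theta L(x,\zeta/\theta)\le L(x,u)+C\theta .$$
On $E_N$ the new control is bounded by $C$ and $\theta\ge1$, so $\tilde L\le C\theta$.

Outside $E$, the control $u$ is bounded and $|\theta|+|\zeta|\le C\varepsilon w_\varepsilon\to0$ uniformly. By convexity and local boundedness, $L$ is Lipschitz in $u$ on bounded sets of $(x,u)$. Hence $\tilde L\le L(x,u)+C\varepsilon w_\varepsilon$ there.

Adding these estimates and using minimality, we get
$$\int_{E_N}L(x,u)\,dt\le C\varepsilon=4C\int_{E_N}|u|\,dt$$
with $C$ independent of $N$. This contradicts superlinearity. ∎

## 5. Construction of the reference process.

In Sections 5–7 we assume the hypothesis of Theorem 3.2(b) and take $n=2$. The state is $(y,z)$, the control is $(u,v)$, and the initial state is zero. The time interval is $\Delta=[-T,T]$, where
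$$T\le\tfrac12,\qquad bT\le10^{-3},\qquad b=\operatorname*{ess\,sup}_{[0,1]}|K'| .$$
Let $\kappa=K'$ on $[0,2T]$ and $\kappa=0$ elsewhere. Write $(\kappa*g)(t)=\int_\Delta\kappa(t-s)g(s)\,ds$.

We first construct a control with short bursts before $t=0$, whose traces in the memory can be detected after $t=0$.

**Lemma 5.1.** *There exist a locally Lipschitz function $a:\mathbb R\setminus\{0\}\to[1,\infty)$ with*
$$\lim_{t\to0}a(t)=\infty,\qquad\int_{\mathbb R}(a-1)\le T,\qquad\operatorname{Var}(1/a)\le4,$$
*and bounded functions $g_k$, whose supports are disjoint compact subsets of $(0,T)$ tending to $0$, such that*
$$\int g_k\,a\phi\to0,\qquad\int g_k\,(\kappa*(a\phi))\to\phi(-0),\qquad\int g_k\,\phi\,(\kappa*a)\to\phi(+0) \tag{5}$$
*for every function $\phi$ of bounded variation on $\Delta$.*

**Proof.** We construct $a=1+\sum_{k\ge1}(\alpha_k+\beta_k)$ by induction, starting with $\delta_0=T$. At step $k$, choose $0<\delta_k<\delta_{k-1}/2$ such that $[-2\delta_k,2\delta_k]$ misses the supports of $g_i,\beta_i$ for $i<k$, and
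$$2^{k+2}\delta_k\le2^{-k}\min\big\{T,\ \|g_1\|_1^{-1},\dots,\|g_{k-1}\|_1^{-1}\big\}. \tag{6}$$
Let $\alpha_k$ be the trapezoidal function equal to $2^k$ on $[-\delta_k,\delta_k]$ and to zero outside $[-2\delta_k,2\delta_k]$. Put $a_k=1+\sum_{i\le k}\alpha_i+\sum_{i<k}\beta_i$.

Write $\|\phi\|=\sup|\phi|+\operatorname{Var}\phi$. Since $a_k$ has bounded variation and $\kappa$ is integrable, there is $C_k$ such that
$$\|a_k\phi\|+\|\kappa*(a_k\phi)\|+\|\phi\,(\kappa*a_k)\|\le C_k\|\phi\| .$$
The distributional derivative of $\kappa$ is not a finite measure on $(0,\delta_k)$. Hence there is $\pi\in C^1_c(0,\delta_k)$ with $|\pi|\le1/(kC_k)$ and $|\int\dot\pi\kappa|\ge1/\delta_k$. Let $r_0$ maximize $|\int_r^\infty\dot\pi\kappa|$, and put $g_k=\pm\dot\pi\mathbf 1_{(r_0,\infty)}$. With the appropriate sign we have, for all $r$,
$$\frac1{m_k}:=\int g_k\kappa\ge\frac1{\delta_k},\qquad\Big|\int_r^\infty g_k\kappa\Big|\le\frac1{m_k},\qquad\Big|\int_r^\infty g_k\Big|\le\frac1{kC_k}. \tag{7}$$
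Finally, let $\beta_k\ge0$ be a triangular function with integral $m_k$. Place its support inside $(-\delta_k,0)$, so close to zero that
$$m_k\|g_k\|_\infty\,\|\kappa(\cdot-s)-\kappa\|_1\le1/k\quad\text{for } s\in\operatorname{supp}\beta_k. \tag{8}$$

Since $\int(\alpha_k+\beta_k)\le2^{k+2}\delta_k$, condition (6) gives $\int(a-1)\le T$. The reciprocal of $1+\sum\alpha_k$ has variation $2$. Adding $\beta_k$ increases this variation by at most $2^{1-k}$, so $\operatorname{Var}(1/a)\le4$.

To prove (5), split $a$ into $a_k$, $\beta_k$ and the remainder. By (7) and integration by parts, $a_k$ contributes at most $\|\phi\|/k$ to each integral. The remainder vanishes on $\operatorname{supp}g_k$, and its integral is at most $2^{-k}/\|g_k\|_1$. Its contributions therefore tend to zero.

The term $\beta_k$ contributes nothing to the first integral. By (8), its contributions to the other two are
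$$\frac1{m_k}\int\beta_k\phi+O(1/k)\qquad\text{and}\qquad m_k\int g_k\kappa\,\phi+O(1/k).$$
The first tends to $\phi(-0)$. By (7) and integration by parts, $m_k\int g_k\kappa\phi$ differs from $\phi(+0)$ by at most the variation of $\phi$ on the open interval $(0,\delta_k)$. This variation tends to zero. ∎

The *reference process* has the control $(a,1)$. Its memory term $R=\kappa*a$ is continuous on $\mathbb R$, with $|R|\le3bT<1/2$. For $t\in\mathbb R$ put
$$U^0(t)=\int_{-T}^ta,\qquad\gamma(t)=U^0(t)+\int_{-T}^tR .$$
Then $\dot\gamma=a+R\ge a/2$. On $\Delta$ the reference trajectory is $(\gamma,z^0)$, where $\dot z^0(t)=K(t+T)\ge1/2$. Extend $z^0$ to a $C^1$ function on $\mathbb R$, and set
$$y_*=\gamma(0),\qquad h=(1/a)\circ\gamma^{-1},\qquad\Gamma=z^0\circ\gamma^{-1}.$$
The function $h$ is continuous, with $h(y_*)=0$ and $\operatorname{Var}h\le4$. The function $\Gamma$ is $C^1$.

Choose a locally Lipschitz function $c\ge1$ on $\mathbb R\setminus\{y_*\}$ such that
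$$c(\gamma(t))\ge1/|t|,\qquad c(\gamma(t))\ge k\,|g_k(t)|\,\dot\gamma(t)\quad\text{for all }k. \tag{9}$$
Define the penalty
$$P=u_-+|v-1|+c(y)\big(uh(y)-1\big)_++c(y)\,|z-\Gamma(y)|\,\big(2uh(y)-1\big)_+,$$
where the last two terms are zero at $y=y_*$. It vanishes along the reference process.

## 6. Analysis of the delay.

All processes in this section start at zero and satisfy $y(T)=\gamma(T)$ and $X:=\int_\Delta P\,dt<\infty$. For such a process put
$$U(t)=\int_{-T}^tu,\qquad\sigma=(U^0)^{-1}\circ U,\qquad\xi(t)=t-\sigma(t),\qquad q=y-\gamma(\sigma).$$
We call $\xi$ the *delay*. The function $(U^0)^{-1}$ is $C^1$, so $\sigma$ is absolutely continuous and $\dot\sigma=u\,h(\gamma(\sigma))$. For bounded Borel $F$,
$$\int_{t'}^{t''}F(\sigma)\,u\,dt=\int_{\sigma(t')}^{\sigma(t'')}F\,a\,ds. \tag{10}$$
Since $y=U+\kappa*U$, we have
$$q(t)=\big(\kappa*(U-U^0)\big)(t)+\int_{\sigma(t)}^tR. \tag{11}$$
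Finally, $\dot\xi=e+e'$, where
$$e=1-uh(y),\qquad e'=u\big(h(y)-h(\gamma(\sigma))\big).$$

**Lemma 6.1.** *One has $\int|\dot\xi|\le36X$, $\max|q|\le X$ and $\int|e|\le60X$. In particular, $X=0$ only for the reference process.*

**Proof.** Let $\Xi=\max|\xi|$ and $\varrho=\max|q|$. Since
$$|U(t)-U^0(t)|\le\int_{t-\Xi}^{t+\Xi}a, \tag{12}$$
we get $\int_\Delta|U-U^0|\le6T\Xi$. Then (11) gives $\varrho\le9bT\Xi\le\Xi/100$.

Let $\Omega(y)$ be the variation of $h$ on $[y-\varrho,y+\varrho]$. Then $|e'|\le(u+2u_-)\,\Omega(\gamma(\sigma))$. For an interval $I\subset\Delta$, let $Y_I$ be the $\varrho$-neighborhood of $\gamma(\sigma(I))$. By (10), the bound $a\le2\dot\gamma$ and Fubini's theorem,
$$\int_I|e'|\le4\varrho\operatorname{Var}(h;Y_I)+2X\sup\Omega. \tag{13}$$
In particular, $\int_\Delta|e'|\le16\varrho+8X$.

We have $\xi(-T)=0$, and the terminal condition gives $|\xi(T)|\le2\varrho$. Also $\int e_-\le X$. Therefore
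$$\int|\dot\xi|=\xi(T)+2\int\dot\xi_-\le34\varrho+18X\le\tfrac12\int|\dot\xi|+18X .$$
The three estimates follow. If $X=0$, then $\xi=0$, so $u=a$; also $v=1$. ∎

The next lemma is where the memory acts: the delay cannot concentrate at the singular instant.

**Lemma 6.2.** *Any sequence of processes with $0<X_j\to0$ has a subsequence with the following property. Whenever $I_j=[-\lambda_j,\lambda_j]$ with $\lambda_j\to0$,*
$$\int_{I_j}|\dot\xi_j|=o(X_j),\qquad\max_{I_j}|q_j-q_j(0)|=o(X_j). \tag{14}$$

**Proof.** We have $\operatorname{Var}(z_j-z^0)\le2X_j$. By Lemma 6.1 and Helly's theorem, along a subsequence
$$\xi_j/X_j\to\bar\xi,\qquad(z_j-z^0)/X_j\to\bar z$$
pointwise, with limits of bounded variation. We may also assume that $e_j\to0$ almost everywhere.

For $t\ne0$ we have $(U_j-U^0)/X_j\to-a\bar\xi$. These functions are uniformly integrable by (12), so they also converge in $L^1$. Hence
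$$(y_j-\gamma)/X_j\to-a\bar\xi-\kappa*(a\bar\xi)\quad\text{for }t\neq0 .$$
Moreover, by (11),
$$q_j/X_j=R\,\xi_j/X_j-\kappa*(a\bar\xi)+o(1)\quad\text{uniformly on }\Delta. \tag{15}$$

Put $\eta=-\bar z/\dot z^0$, which has bounded variation. Since $\Gamma'(\gamma)=\dot z^0/\dot\gamma$, the functions $(z_j-\Gamma(y_j))/(\dot z^0X_j)$ converge for $t\ne0$ to the function $D$ determined by
$$a\bar\xi+\kappa*(a\bar\xi)=(a+\kappa*a)(\eta+D). \tag{16}$$
Fatou's lemma, applied to the last term of $P$, gives $\int c(\gamma)|D|\le2$.

Divide (16) by $a+R$ and let $t\to+0$. We obtain $D(+0)=\bar\xi(+0)-\eta(+0)$. This limit is zero by the first inequality in (9).

Next, multiply (16) by $g_k$ and integrate. By (9), the term with $D$ is at most $2/k$ in absolute value. Thus (5) gives $\bar\xi(-0)=\eta(+0)$. Consequently
$$\bar\xi(-0)=\bar\xi(+0). \tag{17}$$

Now integrate the inequality $|\dot\xi_j|\le\dot\xi_j+2(e_j)_-+2|e'_j|$ over a fixed interval $[-\delta,\delta]$. For large $j$ we have $c(y_j)\ge1/(2\delta)$ there, except where $y_j=y_*$, and at such points $(e_j)_-=0$. Also $\sup\Omega_j\to0$, because $h$ is continuous and of bounded variation. Using (13), we find
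$$\limsup_j\frac1{X_j}\int_{-\delta}^\delta|\dot\xi_j|\le\bar\xi(\delta)-\bar\xi(-\delta)+4\delta+8\operatorname{Var}\big(1/a;[-2\delta,2\delta]\big).$$
By (17), the right side tends to zero with $\delta$. This proves the first relation in (14). The second follows from the first and (15), since $R$ and $\kappa*(a\bar\xi)$ are continuous. ∎

Let $Y_\varepsilon=(y_*-\varepsilon,y_*+\varepsilon)$.

**Lemma 6.3.** *For each integer $N\ge1$ there is $\varepsilon_N>0$ such that, for all $0<\varepsilon\le\varepsilon_N$ and all processes,*
$$\int_\Delta\mathbf 1_{Y_\varepsilon}(y)(u-N)_+\,dt\ge\int_\Delta\mathbf 1_{Y_\varepsilon}(\gamma)(a-N)_+\,dt-2^{-N-1}X. \tag{18}$$

**Proof.** Suppose that (18) fails for a sequence of processes and numbers $\varepsilon_j\to0$. Then $X_j>0$ by Lemma 6.1. The left side of (18) is nonnegative and the integral on the right tends to zero, so $X_j\to0$. Pass to the subsequence given by Lemma 6.2, and take $\lambda_j=2\varepsilon_j+38X_j$.

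Let $r_j=\max_{I_j}|q_j-q_j(0)|=o(X_j)$, and consider the possibly empty interval
$$Y'_j=\{y:\ |y+q_j(0)-y_*|<\varepsilon_j-r_j\}.$$
If $\gamma(\sigma_j(t))\in Y_j'$, then $t\in I_j$ by Lemma 6.1, and hence $y_j(t)\in Y_{\varepsilon_j}$. So the left side of (18) is at least
$$\int_\Delta\mathbf 1_{Y'_j}(\gamma(\sigma_j))\,(u_j-N\dot\sigma_j-N\dot\xi_j)\,dt=\int_{Y'_j}G\,dy+o(X_j),\qquad G=\frac{a-N}{a+R}\circ\gamma^{-1}.$$
Here we used (10) and (14).

The function $G$ is continuous, with $G(y_*)=1$. Thus shifting $Y_{\varepsilon_j}$ by $O(X_j)$ and shortening it by $o(X_j)$ changes the integral of $G$ by $o(X_j)$. For large $j$, the integral of $G$ over $Y_{\varepsilon_j}$ equals the integral on the right of (18). Hence (18) holds for large $j$, a contradiction. ∎

## 7. Proof of Theorem 3.2.

Part (a) follows from Theorem 3.1. For part (b), take the endpoints of the reference process. Decrease $\varepsilon_N$, if necessary, so that $\int\mathbf 1_{Y_{\varepsilon_N}}(\gamma)\,a\,dt\le2^{-N}$. Let $\chi_N$ be the average of $\mathbf 1_{Y_\varepsilon}$ over $\varepsilon\in[\varepsilon_N/2,\varepsilon_N]$. It is Lipschitz and equals $1$ near $y_*$. Define
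$$L=P+\sum_{N\ge1}\chi_N(y)(u-N)_++u_-^2+(v-1)^2+\big(u-1/h(y)\big)_+^2,$$
where the last term is zero at $y=y_*$.

This function is nonnegative and convex in $(u,v)$. For $u$ in a bounded set, the sum is finite and all terms containing $h$ vanish near $y=y_*$. Hence $L$ is locally Lipschitz.

Fix an integer $m$. On a neighborhood of $y_*$, the sum is at least $m(u-m)_+$. Outside this neighborhood $1/h$ is bounded, so the last three terms grow quadratically. Thus $L$ is superlinear uniformly in the state, and Assumption L holds.

The reference process has cost
$$J^0=\sum_N\int_\Delta\chi_N(\gamma)(a-N)_+\,dt\le1 .$$
Averaging (18) in $\varepsilon$ and summing over $N$ gives $J\ge J^0+X/2$ for every admissible process. By Lemma 6.1, the reference process is the unique solution. Its control $(a,1)$ is not essentially bounded.

For $n>2$, add the squares of the remaining controls to $L$ and prescribe zero endpoints for the remaining states. ∎

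## 8. Proof of Theorem 3.3.

The notation of this section is independent of Sections 5–7. As in Manià's example [10], high speed will be expensive away from a given curve. The additional mechanism is a resonance in the memory, by which a delay at one scale forces a much larger delay at the next.

**The system.** The state is $(y,z)\in\mathbb R\times\mathbb C$, the control is $(u,v)\in\mathbb R\times\mathbb C$, and the time interval is $[-1,1]$. For $k\ge k_0$, where $k_0$ is large, put
$$\tau_k=10^{-k},\qquad\omega_k=10^{k^2},\qquad\beta_k=10^{6k}/\omega_k .$$
Fix smooth functions $\chi,\phi$ with values in $[0,1]$. Let $\chi$ have compact support in $(3.5,6.5)$ and equal $1$ on $[4,6]$. Let $\phi\not\equiv0$ have compact support in $(2,3)$. Define
$$\kappa=\sum_{k\ge k_0}\kappa_k,\qquad\kappa_k(t)=\beta_k\chi(t/\tau_k)e^{i\omega_kt},\qquad b(t)=\sum_{k\ge k_0}\phi(-t/\tau_k)e^{i\omega_kt}.$$
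In each sum the supports are disjoint, so $|\kappa|\le1$ and $|b|\le1$.

The kernel $K(t)$ acts on $\mathbb R$ as the identity and on $\mathbb C$ as multiplication by $1+\int_0^t\kappa$. With the initial state $(-1,0)$, the system becomes
$$\dot y=u,\qquad\dot z=v+\kappa*v,$$
where $v$ is extended by zero. The norms $\|\kappa_k\|_{C^\alpha}\le C\beta_k\omega_k^\alpha$ are summable for every $\alpha<1$. This proves (a).

The reference process is
$$y^0(t)=|t|^{2/3}\operatorname{sign}t,\qquad u^0=\tfrac23|t|^{-1/3},\qquad v^0=b,\qquad z^0(t)=\int_{-\infty}^t(b+R),$$
where $R=\kappa*b$. We prescribe its terminal state. Both $\kappa$ and $b$ are integrable and smooth away from zero, so $z^0$ is smooth on $\mathbb R\setminus\{0\}$.

Let $t\in[2\tau_k,3\tau_k]$ and $\kappa_j(t-s)\ne0$. Then
$$\begin{cases}s\in[\tau_k,\,3\tau_k]&\text{if }j>k,\\ s\in[-4.5\tau_k,\,-0.5\tau_k]&\text{if }j=k,\\ s\in[-6.5\tau_j,\,-3.2\tau_j]&\text{if }j<k.\end{cases} \tag{19}$$
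The function $b$ vanishes on the first and third intervals. On the second it reduces to its $k$-th term. Therefore
$$R(t)=\beta_ke^{i\omega_kt}\int\phi(-s/\tau_k)\,ds\quad\text{for }t\in[2\tau_k,3\tau_k]. \tag{20}$$

**The integrand.** Introduce the following functions of the state and control:
$$\sigma=y|y|^{1/2},\qquad\theta=1-\tfrac32|y|^{1/2}u,\qquad\nu=v-(1-\theta)\,b(\sigma),\qquad d=z-z^0(\sigma).$$
Along any process, $\dot\sigma=1-\theta$. Along the reference process, $\sigma=t$ and $\theta=\nu=d=0$.

Let $\Psi$ be smooth and convex, zero on $(-\infty,0]$, with $\Psi(p)\ge p-1$. Let $c$ be smooth on $\mathbb R\setminus\{0\}$, with $c\ge\omega_{k_0}^3$ everywhere and $c(\sigma)\ge\omega_k^3$ for $0<|\sigma|\le10\tau_k$. Put
$$L=u^2+|v|^2+\sum_{m=0}^3\Psi\Big(c(\sigma)\big(|\sigma|\operatorname{Re}(i^m\nu)-\theta\big)\Big)+c(\sigma)^2|d|^2\,\Psi(6-8\theta).$$
For controls in a bounded set, the terms containing $\Psi$ vanish when $|y|$ is small. We extend them by zero to $y=0$, and then $L\in C^\infty$. These terms are convex in the control, because $\theta$ and $\nu$ are affine in it. This proves (b).

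The reference cost is $8/3+\int|b|^2\le4$. The minimum is attained by the direct method: along a minimizing subsequence the controls converge weakly in $L^2$ and the states uniformly, and $L$ is convex in the control. The endpoint map is affine with finite-dimensional range, and bounded controls are dense in $L^2$. Hence admissible processes with bounded control exist.

It remains to show that an admissible process with $J\le5$ cannot have bounded control.

**Induction over scales.** Take such a process and put $e=(|\sigma||\nu|/2-\theta)_+$. Since $L\ge c(\sigma)e-1$, we have
$$\int c(\sigma)\,e\,dt\le7,\qquad\theta_-\le e,\qquad|\sigma||\nu|\le2(\theta+e). \tag{21}$$
The endpoint conditions give $\int\theta=0$, so $\int|\theta|\le14\,\omega_{k_0}^{-3}$. In particular, $\sigma$ vanishes at an instant very close to zero. Since the system is autonomous, we may translate the time interval so that $\sigma(0)=0$. Put
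$$\xi(t)=t-\sigma(t)=\int_0^t\theta,\qquad I_k=[-5\tau_k,5\tau_k],\qquad S_k=\int_{I_k}|\theta| .$$
We claim that
$$S_k\le1/(2\omega_k)\quad\text{for all }k\ge k_0. \tag{22}$$

This holds for $k=k_0$. Assume it for some $k$, and drop the index from $\tau_k,\omega_k,\beta_k$. Write $\varepsilon=1/(\tau\omega)$. All constants below are independent of $k$, $k_0$ and the process.

On $I_k$ we have $|\xi|\le1/(2\omega)$, and hence $c(\sigma)\ge\omega^3$. By (21),
$$\int_{I_k}\theta_-\le7\omega^{-3},\qquad\int_{\tau/2\le|t|\le5\tau}|\nu|\,dt\le C\varepsilon. \tag{23}$$

*Step 1: the memory must nearly agree with that of the reference process.* On $W=[2\tau,3\tau]$,
$$\dot d=\nu+\kappa*v-R(\sigma)+R(\sigma)\theta, \tag{24}$$
where $|\kappa*v|+|R|\le C$.

Let $G=\{t\in W:\ \theta\le1/2,\ |d|\le\omega^{-2}\}$. The last term of $L$ is at least $\omega^6|d|^2$ at points of $W$ where $\theta\le1/2$. So $W\setminus G$ has measure at most $2S_k+5\omega^{-2}\le2/\omega$, and every point of $W$ is within $3/\omega$ of $G$. Integrating (24) and using (22) and (23), we get $|d|\le C\varepsilon$ on $W$. It follows that $\int_W|d|\le C\varepsilon/\omega$.

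Put $\pi(t)=\phi(t/\tau)e^{-i\omega t}$, so that $|\dot\pi|\le C\omega$. Multiplying (24) by $\pi$ and integrating by parts gives
$$\Big|\int\pi\,\big(\kappa*v-R(\sigma)\big)\,dt\Big|\le C\varepsilon. \tag{25}$$

*Step 2: only the $k$-th frequency matters.* The fourth derivative of $\phi(t/\tau)\sum_{j<k}(\kappa_j*v)(t)$ is bounded by $C\,10^{6k}\omega_{k-1}^3$. After four integrations by parts, the terms with $j<k$ contribute to (25) at most
$$C\,10^{6k}\,\omega_{k-1}^3\,\omega^{-4}\le C/\omega .$$

In the terms with $j\ge k$, write $v=\nu+b(\sigma)\dot\sigma$. By (19) and (23), the contribution of $\nu$ is $O(\varepsilon)$. For large $k_0$, the ratio $|\xi|/\tau$ is arbitrarily small on $I_k$. Thus, by (19), only $\kappa_k$ and the $k$-th term of $b$ remain. That term vanishes unless $s\in[-3\tau,-2\tau]$, and then $\chi((t-s)/\tau)=1$. For $t\in W$ we obtain
$$\begin{aligned}\sum_{j\ge k}(\kappa_j*v)(t)&=\beta e^{i\omega t}\int_{-3\tau}^{-2\tau}\phi(-\sigma(s)/\tau)\,e^{-i\omega\xi(s)}\dot\sigma(s)\,ds+O(\varepsilon)\\&=\beta e^{i\omega t}\int\phi(-s/\tau)\,e^{-i\omega\xi(s)}\,ds+O(\varepsilon),\end{aligned}$$
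where the second equality uses (22). For $t\in\operatorname{supp}\pi$ we have $\sigma(t)\in W$, so (20) applies to $R(\sigma(t))$. Now (25) becomes
$$\beta\,\Big|\iint\phi(t/\tau)\,\phi(-s/\tau)\big(e^{-i\omega\xi(s)}-e^{-i\omega\xi(t)}\big)\,ds\,dt\Big|\le C\varepsilon. \tag{26}$$

*Step 3: the difference of phases bounds the delay.* On the support of the integrand, $I_{k+1}\subset[s,t]\subset I_k$. Also $\cos\omega\xi\ge1/2$ on $I_k$. By (23), the imaginary part of the bracket in (26) is
$$\sin\omega\xi(t)-\sin\omega\xi(s)=\omega\int_s^t\theta\cos\omega\xi\ \ge\ \omega\big(\tfrac12S_{k+1}-14\,\omega^{-3}\big).$$
Consequently
$$S_{k+1}\le\frac{C\varepsilon}{\beta\omega\tau^2}+28\,\omega^{-3}\le\frac{C\,10^{-3k}}{\omega_k}\le\frac{C\,10^{-k}}{\omega_{k+1}} .$$
For sufficiently large $k_0$, this proves (22) for $k+1$.

If $u$ were essentially bounded, then $y(0)=0$ would give $\theta\ge1/2$ almost everywhere near $t=0$. Hence $S_k\ge5\tau_k$ for large $k$, contrary to (22). This proves (c). ∎

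**Comments on the role of $R$.** The following calculation is not used in the proofs, but it explains the threshold. Formally, the law (1) can be written as
$$d(H+\psi R)=H_s\,dt+\psi\,dR .$$
The energy controls the size of the costate, but not its derivative. A Gronwall estimate is therefore natural when $R$ has bounded variation. In Problem B we have $R=K'*u$, and this has bounded variation for every integrable $u$ whenever $K'$ does. Lemma 5.1 shows how to exploit the opposite case.

Theorem 3.2 does not decide whether bounded variation is necessary when $n=1$. Nor does it cover kernels with unbounded derivative, or intervals on which $K'$ loses bounded variation only away from zero. We also do not know whether the integrand in Theorem 3.2(b) can always be chosen smooth.
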